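# A SHORT STABILITY PROOF FOR THE NOISE-FREE DISTRIBUTED LMS ALGORITHM WITH SMALL STEP-SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof that the consensus-based distributed least-mean square (D-LMS) algorithm of Schizas, Mateos and Giannakis converges exponentially with probability one, for small step-sizes, ideal links and noise-free linear observations. In suitable coordinates an iteration is a damping step followed by a rotation. A single inequality over windows of fixed length then replaces both the spectral analysis of the averaged system and the perturbed Lyapunov function. Each sensor's regressors are assumed wide sense stationary with positive definite covariance, uniformly mixing under the original summability condition, and uniformly square integrable. The last condition is automatic under strict stationarity, and it replaces the original assumption that the empirical power converges. A counterexample shows that the original statement needs such a correction when stationarity holds only in the wide sense.

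***Index Terms*—** Distributed estimation, LMS algorithm, exponential stability, mixing processes

## 1. INTRODUCTION

Sensors in an ad hoc network can estimate a common parameter by running local adaptive filters and exchanging messages with their neighbors. The D-LMS algorithm [1] does so by using Lagrange multipliers to enforce agreement. Its main stability result [1, Prop. 1] asserts almost sure exponential convergence for small step-sizes in the absence of noise, even with temporally correlated regressors.

The argument outlined in [1] introduces an auxiliary system through a pseudoinverse and locates the eigenvalues of its average. It then takes a Lyapunov function for the averaged system and corrects it by a stochastic perturbation, following [3, Ch. 9]. Details are deferred to [2]. General results on random matrix products [4, 5] do not directly shorten this route. They concern factors $\mathbf I-\mu\mathbf F(t)$ with a small gain $\mu$, whereas the multiplier update of D-LMS has no small gain. For deterministic costs, primal-dual methods can be analyzed in a weighted norm, with the multiplier confined to the range of the constraint matrix [6, 7]. The short proof of Alghunaim and Sayed [7, Thm. 1] is the closest in spirit to ours. It needs a fixed positive curvature and a bounded Hessian, which instantaneous LMS costs do not provide.

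Here we express the cancellation of cross terms behind [7] as an exact factorization of the D-LMS transition matrix. One factor is orthogonal and close to the identity, and the other is a contraction on average. The familiar first-order expansion over time windows (see, e.g., [5]) then suffices. Taking logarithms separates the sensors and makes all variances finite, so Chebyshev's inequality finishes the proof. Beyond textbook facts, we quote only Ibragimov's covariance inequality [8].

One hypothesis of [1] has to be corrected. With stationarity in the wide sense only, [1, Prop. 1] is false as printed (Section 5). We prove its full conclusion with its assumption (a5) replaced by uniform square integrability. For regressors whose distribution does not change with time, this simply deletes (a5) and adds nothing. Our comparisons refer to the statement and proof outline in [1]; we make no claim about the formulation in [2].

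## 2. PROBLEM STATEMENT

Sensors $j=1,\ldots,J$ are the vertices of an undirected graph, and $\mathcal N_j$ is the neighborhood of $j$, including $j$. At time $t$, sensor $j$ acquires a zero-mean regressor $\mathbf h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$, and updates its estimate $\mathbf s_j(t)$ of a vector $\mathbf s_0$. Assumptions are numbered as in [1].

**(a1)** The graph is connected.

**(a2)** Each process $\mathbf h_j(t)$ is wide sense stationary, and $\bar{\mathbf K}_j:=E[\mathbf h_j(t)\mathbf h_j^T(t)]$ is positive definite.

Let $\mathbf K(t)$ and $\bar{\mathbf K}$ be block diagonal (bdiag) with blocks $\mathbf h_j(t)\mathbf h_j^T(t)$ and $\bar{\mathbf K}_j$, and put $\tilde{\mathbf K}(t):=\mathbf K(t)-\bar{\mathbf K}$. We write $\|\cdot\|$ for Euclidean and spectral norms. The sum of the absolute entries of a square matrix $\mathbf M$ is denoted by $|\mathbf M|_1$; it bounds both $\|\mathbf M\|$ and $|\operatorname{tr}\mathbf M|$.

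## 3. THE D-LMS ALGORITHM

Fix a set $\mathcal B$ of bridge sensors such that each $\mathcal B_j:=\mathcal N_j\cap\mathcal B$ is nonempty and any two neighbors share a bridge. Sensor $j$ keeps a multiplier $\mathbf v_j^b$ for each $b\in\mathcal B_j$, and bridge $b$ keeps a consensus variable $\bar{\mathbf s}_b$. As in [1, Prop. 1], links are ideal and all sensors use the same penalty $c>0$ and step-size $\mu>0$. Starting from arbitrary values, D-LMS computes for $t\ge0$

$$\mathbf v_j^b(t)=\mathbf v_j^b(t-1)+c\big(\mathbf s_j(t)-\bar{\mathbf s}_b(t)\big),\tag{1}$$

$$\mathbf s_j(t+1)=\mathbf s_j(t)+2\mu\,\mathbf h_j(t+1)e_j(t+1)-\mu\sum_{b\in\mathcal B_j}\Big[\mathbf v_j^b(t)+c\big(\mathbf s_j(t)-\bar{\mathbf s}_b(t)\big)\Big],\tag{2}$$

$$\bar{\mathbf s}_b(t+1)=\frac1{|\mathcal N_b|}\sum_{j\in\mathcal N_b}\big[c^{-1}\mathbf v_j^b(t)+\mathbf s_j(t+1)\big],\tag{3}$$

where $e_j(t+1):=x_j(t+1)-\mathbf h_j^T(t+1)\mathbf s_j(t)$.

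The topology enters through one matrix. For $\mathbf w\in\mathbb R^{Jp}$, let $\bar{\mathbf w}_b$ be the mean of its blocks $\mathbf w_j$ over $j\in\mathcal N_b$, and define $[\mathbf A\mathbf w]_j:=\sum_{b\in\mathcal B_j}(\mathbf w_j-\bar{\mathbf w}_b)$. Since

$$\mathbf r^T\mathbf A\mathbf w=\sum_{b\in\mathcal B}\sum_{j\in\mathcal N_b}(\mathbf r_j-\bar{\mathbf r}_b)^T(\mathbf w_j-\bar{\mathbf w}_b),\tag{4}$$

the matrix $\mathbf A$ is symmetric and positive semidefinite. Its kernel consists of the vectors whose blocks agree on each $\mathcal N_b$.

## 4. STABILITY ANALYSIS OF D-LMS

The data follow the noise-free linear model:

**(a3)** $x_j(t)=\mathbf h_j^T(t)\mathbf s_0$ for all $j$ and $t$.

Stack the errors $\mathbf s_j(t)-\mathbf s_0$ into $\mathbf y(t)$, and the sums $\sum_{b\in\mathcal B_j}\mathbf v_j^b(t)$ into $\mathbf q(t)$. Summing (1) over $j\in\mathcal N_b$ and using (3) gives $\sum_{j\in\mathcal N_b}\mathbf v_j^b(t)=\mathbf 0$ for $t\ge1$. Hence, for $t\ge2$, the vector $\mathbf q(t)$ is orthogonal to $\ker\mathbf A$, and $\bar{\mathbf s}_b(t)$ is the mean of the $\mathbf s_j(t)$ over $\mathcal N_b$. After moving the time origin forward by two steps, (1)–(2) read, for $t\ge1$,

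$$\mathbf y(t)=\mathbf W(t)\mathbf y(t-1)-\mu\mathbf q(t-1),\qquad \mathbf q(t)=\mathbf q(t-1)+c\mathbf A\mathbf y(t),\tag{5}$$

with $\mathbf W(t):=\mathbf I-\mu c\mathbf A-2\mu\mathbf K(t)$ and $\mathbf q(0)\in\operatorname{range}\mathbf A$. This is the system [1, Eq. (7)], whose state is $(\mathbf y,\mathbf q-c\mathbf A\mathbf y)$.

For $\mu c\|\mathbf A\|\le1/2$, define

$$\mathbf S:=(\mu c\mathbf A)^{1/2},\qquad\mathbf C:=(\mathbf I-\mu c\mathbf A)^{1/2},\qquad \mathbf U:=\begin{bmatrix}\mathbf C&-\mathbf S\\ \mathbf S&\mathbf C\end{bmatrix}.$$

The symmetric matrices $\mathbf S$ and $\mathbf C$ commute and satisfy $\mathbf S^2+\mathbf C^2=\mathbf I$, so $\mathbf U$ is orthogonal. Let $\mathbf u(t)$ be the unique vector in $\operatorname{range}\mathbf A$ with $\mathbf S\mathbf u(t)=\mu\mathbf q(t)$. Then (5) becomes

$$\mathbf y(t)=\mathbf W(t)\mathbf y(t-1)-\mathbf S\mathbf u(t-1),$$

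$$\mathbf u(t)=\mathbf u(t-1)+\mathbf S\mathbf y(t)=\mathbf S\mathbf W(t)\mathbf y(t-1)+\mathbf C^2\mathbf u(t-1).$$

The state $\mathbf z(t):=(\mathbf C\mathbf y(t),\mathbf u(t))$ therefore obeys

$$\mathbf z(t)=\mathbf\Phi(t)\mathbf z(t-1),\qquad \mathbf\Phi(t):=\mathbf U\,\operatorname{bdiag}\big(\mathbf W(t)\mathbf C^{-1},\,\mathbf C\big).\tag{6}$$

Both factors preserve $\mathcal Z:=\mathbb R^{Jp}\times\operatorname{range}\mathbf A$, and from now on they are regarded as operators on $\mathcal Z$. With $\bar{\mathbf\Phi}:=E[\mathbf\Phi(t)]$, we have

$$\mathbf\Phi(t)=\bar{\mathbf\Phi}-\mu\,\mathcal L\big(\tilde{\mathbf K}(t)\big),\qquad\mathcal L(\mathbf M):=\mathbf U\operatorname{bdiag}(2\mathbf M\mathbf C^{-1},\mathbf 0).$$

The map $\mathcal L$ is linear, and $\|\mathcal L(\mathbf M)\|\le3\|\mathbf M\|$ because $\|\mathbf C^{-1}\|\le\sqrt2$.

**Lemma 1:** *Under (a2), there is a $\kappa>0$ such that, for all sufficiently small $\mu$,*

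$$\|\bar{\mathbf\Phi}\|\le1-2\kappa\mu\qquad\text{and}\qquad\bar{\mathbf\Phi}=\mathbf I+O(\sqrt\mu).$$

*Proof:* Substituting $\mathbf C^{\pm1}=\mathbf I\mp\mu c\mathbf A/2+O(\mu^2)$ in (6) gives

$$\bar{\mathbf\Phi}=\mathbf U\big(\mathbf I-\mu\mathbf Q+O(\mu^2)\big),\qquad\mathbf Q:=\operatorname{bdiag}\big(2\bar{\mathbf K}+\tfrac c2\mathbf A,\ \tfrac c2\mathbf A\big).$$

The matrix $\mathbf Q$ is symmetric and positive definite on $\mathcal Z$. Let $3\kappa$ be its least eigenvalue there. Both claims follow, since $\mathbf U$ is orthogonal and $\mathbf U=\mathbf I+O(\sqrt\mu)$. ∎

Now divide time into windows $\mathcal T_k:=\{(k-1)N+1,\ldots,kN\}$, $k\ge1$. Let $\mathbf P_k:=\mathbf\Phi(kN)\cdots\mathbf\Phi((k-1)N+1)$ be the transition across $\mathcal T_k$. We measure the sample covariance errors in this window by

$$Z_{j,k}:=\Big|\frac1N\sum_{t\in\mathcal T_k}\mathbf h_j(t)\mathbf h_j^T(t)-\bar{\mathbf K}_j\Big|_1,\qquad Z_k:=\sum_{j=1}^JZ_{j,k}=\Big|\frac1N\sum_{t\in\mathcal T_k}\tilde{\mathbf K}(t)\Big|_1.$$

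Set $L:=3+6\operatorname{tr}\bar{\mathbf K}$. Neither $\kappa$ nor $L$ depends on $N$ or $\mu$.

**Lemma 2:** *Under (a2), for each $N$ there is a $\mu_N\in(0,1/(2\kappa))$ such that, for $0<\mu<\mu_N$, every $k$ and every realization of the regressors,*

$$\|\mathbf P_k\|^{1/N}\le1-\kappa\mu+L\mu Z_k.\tag{7}$$

*Proof:* Since $\mathbf K(t)$ and $\bar{\mathbf K}$ are positive semidefinite, $\|\tilde{\mathbf K}(t)\|\le\operatorname{tr}\mathbf K(t)+\operatorname{tr}\bar{\mathbf K}$. Averaging over the window,

$$\frac1N\sum_{t\in\mathcal T_k}\|\tilde{\mathbf K}(t)\|\le2\operatorname{tr}\bar{\mathbf K}+Z_k.\tag{8}$$

If $Z_k>1$, the arithmetic-geometric mean inequality, Lemma 1 and (8) give

$$\|\mathbf P_k\|^{1/N}\le\frac1N\sum_{t\in\mathcal T_k}\|\mathbf\Phi(t)\|\le1-2\kappa\mu+3\mu(2\operatorname{tr}\bar{\mathbf K}+Z_k)\le1-\kappa\mu+L\mu Z_k.$$

If $Z_k\le1$, then (8) bounds every $\|\tilde{\mathbf K}(t)\|$ in the window by $N(2\operatorname{tr}\bar{\mathbf K}+1)$. Multiply out the product of the factors $\bar{\mathbf\Phi}-\mu\mathcal L(\tilde{\mathbf K}(t))$. Terms containing $\mathcal L$ at least twice are $O(\mu^2)$. In terms containing it once, replacing $\bar{\mathbf\Phi}$ by $\mathbf I$ costs $O(\mu^{3/2})$. Thus

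$$\mathbf P_k=\bar{\mathbf\Phi}^N-\mu\,\mathcal L\Big(\sum_{t\in\mathcal T_k}\tilde{\mathbf K}(t)\Big)+O(\mu^{3/2}),$$

with an implied constant depending only on $N$, $c\mathbf A$ and $\bar{\mathbf K}$. For small enough $\mu$ it follows that

$$\|\mathbf P_k\|\le1-2N\kappa\mu+3N\mu Z_k+O(\mu^{3/2})\le1+N(-\kappa\mu+L\mu Z_k).$$

Bernoulli's inequality now gives (7). ∎

It remains to show that the $Z_k$ are small on average. For this we assume:

**(a4)** For each $j$ there are $\phi_{j,s}\ge0$ with $\sum_s\phi_{j,s}^{1/2}<\infty$ such that, for all $t$,

$$|\Pr(H_2\mid H_1)-\Pr(H_2)|\le\phi_{j,s}$$

whenever $H_1\in\sigma(\mathbf h_j(\tau):\tau\le t)$ has positive probability and $H_2\in\sigma(\mathbf h_j(\tau):\tau\ge t+s)$.

**(a5′)** $\eta(R):=\sup_{j,t}E\big[\|\mathbf h_j(t)\|^2\,\mathbb 1\{\|\mathbf h_j(t)\|^2>R\}\big]\to0$ as $R\to\infty$.

Assumption (a4) is that of [1]. It concerns one sensor at a time and allows any dependence among sensors. Condition (a5′) follows from (a2) whenever the law of each $\mathbf h_j(t)$ does not depend on $t$, as for strictly stationary or Gaussian regressors. It also holds if some moment of order greater than two is bounded.

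Ibragimov's inequality [8] states that $|\operatorname{cov}(X,Y)|\le2(\phi\operatorname{var}X\operatorname{var}Y)^{1/2}$ for square integrable $X$ and $Y$, provided that $|\Pr(H_2\mid H_1)-\Pr(H_2)|\le\phi$ for all non-null $H_1\in\sigma(X)$ and all $H_2\in\sigma(Y)$. Suppose $X_1,\ldots,X_m$ are functions of one sensor's regressors on consecutive windows of a common length $n$. Windows $d\ge1$ places apart have lag $(d-1)n+1$, and these lags are distinct for distinct $d$. Summing covariances under (a4) gives

$$\operatorname{var}\sum_{k=1}^mX_k\le\Gamma m\max_k\operatorname{var}X_k,\qquad\Gamma:=1+4\max_j\sum_{s\ge1}\phi_{j,s}^{1/2}.\tag{9}$$

**Proposition 1:** *Under (a1)–(a4) and (a5′), there is a deterministic $\mu_o>0$ with the following property. For each $\mu\in(0,\mu_o)$, with probability one and for every initialization, the D-LMS recursions (1)–(3) satisfy*

$$\|\mathbf s_j(t)-\mathbf s_0\|\le\alpha\lambda^t(\mu)\quad\text{for all }j\text{ and }t,\qquad\lambda(\mu):=e^{-\kappa\mu/3}<1.\tag{10}$$

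*Here $\alpha<\infty$ may depend on $\mu$, the initialization and the realization. Moreover, (10) holds with any prescribed $\alpha>0$ for all sufficiently large $t$.*

*Proof:* **[S1] Choice of the window.** Let $g(t)$ be an entry of $\mathbf h_j(t)\mathbf h_j^T(t)$, so that $|g(t)|\le\|\mathbf h_j(t)\|^2$. Split $g(t)$ according to whether $\|\mathbf h_j(t)\|^2\le R$, and apply (9) with $n=1$ to the bounded part. This gives

$$E\Big|\frac1N\sum_{t\in\mathcal T_k}\big(g(t)-E[g(t)]\big)\Big|\le R\sqrt{\Gamma/N}+2\eta(R).$$

Choose first $R$ and then $N$ so large that $E[Z_{j,k}]\le\kappa/(4LJ)$ for all $j$ and $k$. Put $\mu_o:=\mu_N$ and fix $\mu\in(0,\mu_o)$.

**[S2] Decay at window ends.** Let $X_{j,k}:=\log(1+2L\mu Z_{j,k})\ge0$. Since $\kappa\mu\le1/2$, Lemma 2 gives

$$\|\mathbf P_k\|^{1/N}\le(1-\kappa\mu)(1+2L\mu Z_k)\le\exp\Big(-\kappa\mu+\sum_{j=1}^JX_{j,k}\Big).\tag{11}$$

As $\log(1+x)\le\min(x,\sqrt x)$ for $x\ge0$, both $E[X_{j,k}]$ and $E[X_{j,k}^2]$ are at most $a:=\kappa\mu/(2J)$. By (9) and Chebyshev's inequality, for every $\varepsilon>0$,

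$$\Pr\Big(\frac1m\sum_{k=1}^mX_{j,k}>a+\varepsilon\Big)\le\frac{\Gamma a}{\varepsilon^2m}.$$

As in Rajchman's classical proof of the strong law, we apply the Borel–Cantelli lemma along the squares $m=1,4,9,\ldots$. The sums are nondecreasing in $m$ and ratios of consecutive squares tend to one, so $\limsup_m m^{-1}\sum_{k\le m}X_{j,k}\le a$ almost surely. Multiplying the bounds (11) yields

$$\limsup_{m\to\infty}\frac1{mN}\log\|\mathbf P_m\cdots\mathbf P_1\|\le-\kappa\mu+Ja=-\frac{\kappa\mu}2\quad\text{almost surely.}\tag{12}$$

**[S3] Intermediate times.** Markov's inequality gives $\Pr(\|\tilde{\mathbf K}(t)\|>t^2)\le2t^{-2}\operatorname{tr}\bar{\mathbf K}$. By Borel–Cantelli, $\|\mathbf\Phi(t)\|=O(t^2)$ almost surely, so an incomplete last window contributes a factor $O(t^{2N})$. With (12), this gives $\|\mathbf\Phi(t)\cdots\mathbf\Phi(1)\|=o(\lambda^t(\mu))$. Both claims follow from $\|\mathbf y(t)\|\le\sqrt2\|\mathbf z(t)\|$. ∎

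Since $\mu_o$ can always be decreased, it may be taken below the bound $\mu_u$ that appears in [1, Prop. 1]. The proof has two further consequences.

**Remark 1 (collective excitation).** Positive definiteness of the $\bar{\mathbf K}_j$ was used only to obtain $2\bar{\mathbf K}+\frac c2\mathbf A>\mathbf 0$. By (a1), (4) and the choice of $\mathcal B$, a vector in $\ker\mathbf A$ has all its blocks equal. It therefore suffices that $\sum_j\bar{\mathbf K}_j>\mathbf 0$, just as for deterministic costs [7, Lemma 4].

**Remark 2 (ergodic regressors).** If each $\mathbf h_j(t)$ is strictly stationary and ergodic, Proposition 1 holds under (a1)–(a3) alone. Use the mean ergodic theorem to choose $N$ with $E[Z_1]\le\kappa/(2L)$. For each of the $N$ possible offsets of the windows, the average of the $Z_k$ converges almost surely, by Birkhoff's theorem for each sensor's $N$-step shift. By the same theorem for the one-step shift, these $N$ limits have arithmetic mean $E[Z_1]$. On almost every path, some offset thus has limit at most $\kappa/(2L)$. Applying the pathwise bound (7) to those windows gives (12) for them, and [S3] is unchanged.

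## 5. A COUNTEREXAMPLE

In place of (a5′), the statement in [1] assumes:

**(a5)** The averages $t^{-1}\sum_{\tau=0}^t\|\mathbf h_j(\tau)\|^2$ converge to a finite limit.

**Proposition 2:** *On any connected network there are data satisfying (a1)–(a5), and an initialization, such that for every $\mu>0$ the D-LMS errors diverge with positive probability.*

*Proof:* Let $p=1$ and give every sensor the same regressor $h(t)$, with observations as in (a3). Take the $h(t)$ independent and symmetric, with $h^2(t)=\sqrt{t+1}$ with probability $1/\sqrt{t+1}$, and $h(t)=0$ otherwise. This is independent white noise of unit variance, so (a2) and (a4) hold. Since $\operatorname{var}h^2(t)\le\sqrt{t+1}$, the averages in (a5) tend to $1$ in mean square. They also do so almost surely, by Kolmogorov's strong law.

Start with zero multipliers and $s_j(0)=\bar s_b(0)=s_0+1$. By (1)–(3), the multipliers stay zero and

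$$s_j(t)-s_0=\prod_{\tau=1}^t\big(1-2\mu h^2(\tau)\big).$$

For large $\tau$, each factor equals $1$ or has modulus at least $2$. Almost surely the latter happens infinitely often, by the second Borel–Cantelli lemma. A factor can vanish for at most one deterministic value of $\tau\ge1$, and it does so with probability at most $1/\sqrt2$. Hence the error diverges with probability at least $1-1/\sqrt2$. ∎

In this example the regressor power is carried by increasingly rare and large samples, which no fixed step-size can accommodate. Condition (a5′) excludes this behavior while still allowing unbounded regressors and infinite fourth moments.

## 6. CONCLUSIONS

We have proved almost sure exponential convergence of noise-free D-LMS with a small step-size, under (a1)–(a4) of [1] and uniform square integrability. The last condition holds automatically for strictly stationary regressors, and (a5) cannot take its place in general. The proof consists of the factorization (6), the pathwise bound (7), and a second-moment estimate applied to each sensor separately. We have not tried to optimize the step-size threshold.
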